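# THE ASYMPTOTIC LIKELIHOOD-BASED LASSO IN FIXED DIMENSION: A SHORT PROOF BY SOFT THRESHOLDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the four theorems of Leng and Leung (2011) on the asymptotic likelihood-based LASSO: $\sqrt n$-consistency, selection consistency, asymptotic normality, and optimality among weight matrices. As in their work, the dimension is fixed, the preliminary estimator is asymptotically normal, and the weight matrices satisfy a convergence and nonsingularity condition. The penalties on the nonzero coefficients are $o_p(n^{-1/2})$ and, for the last three theorems, those on the zero coefficients are of larger order than $n^{-1/2}$. The proof multiplies the first-order conditions by the inverse of the weight matrix. One block of the result gives a soft-thresholding inequality and the other gives a linear identity, both valid for every sample. The four theorems are read off from this pair.

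*Key words and phrases:* Adaptive LASSO, least squares approximation, selection consistency, soft thresholding, validation sampling.

## 1. Introduction

In many studies accurate measurements are affordable for only some of the subjects, while surrogates are recorded for all of them. Chen and Chen (2000) showed how to combine the two sources into an asymptotically normal estimator of the regression coefficients. Their method supplies no likelihood to penalize. To select variables, Leng and Leung (2011) therefore added a weighted $L_1$ penalty to a quadratic form centered at that estimator, following the least squares approximation of Wang and Leng (2007). They called the result the asymptotic likelihood-based LASSO (ALL).

Their main result, stated as four theorems, holds in fixed dimension under rate conditions on the penalties. It says that the ALL estimator is $\sqrt n$-consistent, finds the zero coefficients, and is asymptotically normal, and that no weight matrix with a positive definite limit gives a smaller asymptotic covariance. For the first two theorems they refer to Wang and Leng (2007). They then derive the other two from the normal equations and a formula for a partitioned inverse.

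The simplest complete argument that we know for the rate, the zeros and the limit law is that of Suzuki and Yoshida (2018, Theorems 1–3), who also treat nonconvex penalties. It examines the minimization three times. A comparison of objective values gives the rate. The rate is inserted into a derivative to obtain the zeros. The objective is then differentiated again, on the event that exactly the right model has been chosen. For the adaptive LASSO in linear regression, Zou (2006) and Amann and Schneider (2018) also establish convergence first and use it to prove selection.

We show that a single estimate suffices. The small penalties on the nonzero coefficients can be absorbed into a negligible shift of the preliminary estimator. After this shift, the estimates of the zero coefficients obey a bound of the form
$$\text{size}\le\text{constant}\times(\text{noise}-\text{threshold})_+,$$
and an exact linear identity gives the remaining estimates. The bound is stochastically bounded whatever the threshold, which gives the rate. It is zero once the threshold exceeds the noise, which gives selection. The identity then exhibits the ALL limit as a regression residual, which gives its covariance and its optimality. The proof uses only one-variable derivatives, elementary linear algebra and Slutsky's theorem.

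Section 2 describes the setting and the sources of the ideas we use. Section 3 defines the estimators, Section 4 states the theorems, and Section 5 compares the arguments. The Appendix contains the entire proof of the four theorems.

## 2. Background

### 2.1. The Chen-Chen estimator

Let $\beta^0\in\mathbb R^p$ be the true coefficient vector, and let $n$ and $N$ be the sizes of the validation and non-validation samples. Chen and Chen (2000) estimate $\beta^0$ from the validation sample and then apply a regression adjustment based on a working model for the surrogates. Write $\bar\beta$ for the adjusted estimator and $\Sigma_n$ for a positive definite estimate of its asymptotic covariance. The theorems of Leng and Leung (2011) take as their hypothesis that
$$\sqrt n(\bar\beta-\beta^0)\to_d N(0,\Sigma),\qquad \Sigma_n\to_p\Sigma. \tag{2.1}$$
We do the same, and use nothing else about the sampling design.

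### 2.2. The LASSO method

For an orthonormal design, the LASSO soft-thresholds each coordinate (Tibshirani (1996)). For general designs, Osborne, Presnell and Turlach (2000) studied the first-order conditions, which show in particular that the solution vanishes once the penalty passes an explicit level. Schneider and Ewald (2017) used such conditions to describe the exact correspondence between the LASSO and least squares estimators.

Two further ideas are close to ours. The first is that unpenalized coefficients can be partialled out of a LASSO problem, as in the Frisch–Waugh–Lovell theorem (Yamada (2017)). Our shift allows the same elimination for penalized coefficients. The second is the primal-dual witness method (Wainwright (2009)), which solves the problem on the true support and then checks a dual vector against the remaining penalties. The vector $Hv_{\mathcal B}$ in the Appendix is the analogue of that dual vector. The witness describes the estimator only when the check succeeds, so it does not give Theorem 1, where the remaining penalties are arbitrary. Our inequality concerns the actual minimizer and holds in both cases.

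The last step of our proof is the classical Gauss–Markov orthogonality argument. The covariance identity it produces appears, in terms of different matrices, in the appendix of Leng and Leung (2011).

## 3. The Asymptotic Likelihood-based LASSO

Let $S_n$ be a symmetric positive definite matrix and let $\lambda_1,\dots,\lambda_p\ge0$. All of these may depend on the data. Define $\check\beta_\lambda$ as the minimizer of
$$(\beta-\bar\beta)'S_n(\beta-\bar\beta)+\sum_{j=1}^p\lambda_j|\beta_j|. \tag{3.1}$$
It exists and is unique because (3.1) is strictly convex and tends to infinity with $\|\beta\|$. A value $\lambda_j=\infty$ is allowed and is read as the constraint $\beta_j=0$.

The ALL estimator $\bar\beta_\lambda$ is the case $S_n=\Sigma_n^{-1}$. In practice it is used with the adaptive weights $\lambda_j=\lambda/|\bar\beta_j|$ of Zou (2006). Leng and Leung (2011) choose $\lambda$ to minimize
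$$\mathrm{BIC}_\lambda=(\bar\beta_\lambda-\bar\beta)'\Sigma_n^{-1}(\bar\beta_\lambda-\bar\beta)+c_n\,df_\lambda,\qquad c_n=\frac{\log(N+n)}{N+n},$$
where $df_\lambda$ counts the nonzero coordinates of $\bar\beta_\lambda$.

## 4. Theoretical Properties

The dimension $p$ and the vector $\beta^0$ are fixed. Let $\mathcal A=\{j:\beta_j^0\ne0\}$ have $d$ elements, let $\mathcal B$ be its complement, and put
$$a_n=\max_{j\in\mathcal A}\lambda_j,\qquad b_n=\min_{j\in\mathcal B}\lambda_j.$$
Subscripts $\mathcal A$ and $\mathcal B$ denote blocks, and $M_{\mathcal{BB}}^{-1}$ is the inverse of the block $M_{\mathcal{BB}}$. Terms involving an empty block are zero, with $\max\emptyset=0$ and $\min\emptyset=\infty$. Write $W=S_n^{-1}$. All four theorems assume the following.

**(C1)** The convergences (2.1) hold, and $\Sigma_{\mathcal{BB}}$ is nonsingular.

**(C2)** $W\to_p W^0$ for a nonrandom matrix $W^0$, and $W^0_{\mathcal{BB}}$ is nonsingular.

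Condition (C2) holds whenever $S_n\to_pS$ for a fixed positive definite $S$, which is the assumption of Leng and Leung (2011). For $S_n=\Sigma_n^{-1}$ it follows from (C1). Theorems 1 and 2 therefore apply to $\bar\beta_\lambda$ in particular, and each theorem below contains theirs of the same number.

**Theorem 1.** ($\sqrt n$-consistency) *If $\sqrt n a_n\to_p0$, then $\check\beta_\lambda-\beta^0=O_p(n^{-1/2})$, whatever the penalties on $\mathcal B$.*

**Theorem 2.** (Selection consistency) *If $\sqrt n a_n\to_p0$ and $\sqrt n b_n\to_p\infty$, then the support of $\check\beta_\lambda$ equals $\mathcal A$ with probability tending to one.*

**Theorem 3.** (Asymptotic normality) *Under the conditions of Theorem 2, the ALL estimator satisfies*
$$\sqrt n(\bar\beta_{\lambda\mathcal A}-\beta^0_{\mathcal A})\to_dN(0,\Gamma),\qquad\Gamma=\Sigma_{\mathcal{AA}}-\Sigma_{\mathcal{AB}}\Sigma_{\mathcal{BB}}^{-1}\Sigma_{\mathcal{BA}}.$$

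**Theorem 4.** (Asymptotic optimality) *Under the conditions of Theorem 2, $\sqrt n(\check\beta_{\lambda\mathcal A}-\beta^0_{\mathcal A})\to_dN(0,\Lambda)$ for a matrix $\Lambda$ such that $\Lambda-\Gamma$ is non-negative definite. The choice $S_n=\Sigma_n^{-1}$ gives $\Lambda=\Gamma$.*

**Remark 1.** For the adaptive weights,
$$\sqrt n a_n=\frac{\sqrt n\lambda}{\min_{j\in\mathcal A}|\bar\beta_j|},\qquad \sqrt n b_n=\frac{n\lambda}{\max_{j\in\mathcal B}|\sqrt n\bar\beta_j|}.$$
By (2.1), both penalty conditions hold if $\sqrt n\lambda\to0$ and $n\lambda\to\infty$.

**Remark 2.** Leng and Leung (2011) also state, omitting the proof, that BIC selects consistently. This follows by the usual comparison with a reference sequence (Wang, Li and Tsai (2007)). Assume (2.1) with $\Sigma$ positive definite, and let $n/N\to\rho\in(0,1)$, so that $c_n\to0$ and $nc_n\to\infty$. If $\hat\lambda$ minimizes BIC over a set containing $n^{-3/4}$, then Remark 1 and Theorems 1 and 2 give
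$$\mathrm{BIC}_{\hat\lambda}\le \mathrm{BIC}_{n^{-3/4}}=\{d+o_p(1)\}c_n.$$
Both terms of $\mathrm{BIC}_{\hat\lambda}$ are non-negative, so each obeys this bound. The bound on the first gives $\bar\beta_{\hat\lambda}\to_p\beta^0$, so the selected model contains $\mathcal A$ with probability tending to one. The bound on the second gives $\Pr(df_{\hat\lambda}\le d)\to1$. Hence the selected model equals $\mathcal A$ with probability tending to one.

## 5. Conclusion

The four theorems rest on one identity and one inequality, (A.1) and (A.2) below. The earlier proofs are also elementary, and the gain lies in the steps that are no longer needed. Table 1 lists them.

Table 1. The argument of Suzuki and Yoshida (2018), completed by the covariance calculation of Leng and Leung (2011), and the present argument.

| Conclusion | Earlier argument | Present argument |
|---|---|---|
| Rate | Compare objective values and bound the change in the penalty | The right side of (A.2) is $O_p(1)$ |
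| Zeros | Insert the rate into a separate derivative calculation | The same right side vanishes |
| Linear expansion | Show that the estimates on $\mathcal A$ are nonzero, restrict to the correct model, and differentiate again | (A.1) holds for every sample |
| The matrix $\Gamma$ | Convert blocks of $\Sigma^{-1}$ into blocks of $\Sigma$ | No conversion is needed, since $W=\Sigma_n$ |

The present argument never bounds $S_n$. This is why (C1) and (C2) require only the $\mathcal{BB}$ blocks of the limits to be nonsingular. As in the original theorems, the conclusions are pointwise in $\beta^0$ and concern fixed $p$.

## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $x_+=\max(x,0)$, and $W_{\cdot\mathcal A}$ for the columns of $W$ indexed by $\mathcal A$. Put
$$z=\sqrt n(\bar\beta-\beta^0),\qquad u=\sqrt n(\check\beta_\lambda-\beta^0),\qquad H=W_{\mathcal{BB}}^{-1}.$$

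**Lemma 1.** *For every sample there is a vector $v$ with $\|v-z\|\le\frac12\sqrt d\,\|W\|\sqrt n a_n$ such that*
$$u_{\mathcal A}=v_{\mathcal A}-W_{\mathcal{AB}}H(v_{\mathcal B}-u_{\mathcal B}), \tag{A.1}$$
$$\|u_{\mathcal B}\|\le\|W_{\mathcal{BB}}\|\,\big(\|Hv_{\mathcal B}\|-\tfrac12\sqrt n b_n\big)_+. \tag{A.2}$$

**Proof.** Let $g=S_n(z-u)$. The quadratic part of (3.1) has gradient $-2g/\sqrt n$ at the minimizer. The one-sided derivatives in coordinate $j$ therefore give
$$|g_j|\le\tfrac12\sqrt n\lambda_j,\qquad g_j=\tfrac12\sqrt n\lambda_j\,\mathrm{sgn}(\check\beta_{\lambda j})\ \text{ if }\check\beta_{\lambda j}\ne0. \tag{A.3}$$
Take $v=z-W_{\cdot\mathcal A}g_{\mathcal A}$, which satisfies the stated bound by (A.3). The equation $u=z-Wg$ now reads
$$u_{\mathcal A}=v_{\mathcal A}-W_{\mathcal{AB}}g_{\mathcal B},\qquad u_{\mathcal B}=v_{\mathcal B}-W_{\mathcal{BB}}g_{\mathcal B}.$$
The second block gives $g_{\mathcal B}=H(v_{\mathcal B}-u_{\mathcal B})$, and the first is then (A.1).

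For (A.2) we may suppose that $u_{\mathcal B}\neq0$. Since $u_{\mathcal B}=\sqrt n\check\beta_{\lambda\mathcal B}$, (A.3) gives $u_{\mathcal B}'g_{\mathcal B}\ge\frac12\sqrt n b_n\sum_{j\in\mathcal B}|u_j|\ge\frac12\sqrt n b_n\|u_{\mathcal B}\|$. The smallest eigenvalue of $H$ is $1/\|W_{\mathcal{BB}}\|$, so the Cauchy–Schwarz inequality yields
$$\frac{\|u_{\mathcal B}\|^2}{\|W_{\mathcal{BB}}\|}\le u_{\mathcal B}'Hu_{\mathcal B}=u_{\mathcal B}'(Hv_{\mathcal B}-g_{\mathcal B})\le\big(\|Hv_{\mathcal B}\|-\tfrac12\sqrt n b_n\big)\|u_{\mathcal B}\|.$$
Dividing by $\|u_{\mathcal B}\|$ proves (A.2). ∎

**Proof of Theorems 1 and 2.** By (C1) and (C2), $z$, $W$ and $H$ are $O_p(1)$. Since $\sqrt n a_n\to_p0$, we have $v=z+o_p(1)$. The right side of (A.2) is thus $O_p(1)$ for any $b_n\geq 0$, and (A.1) gives $u=O_p(1)$. This is Theorem 1.

If $\sqrt n b_n\to_p\infty$, the right side of (A.2) is zero with probability tending to one, so $\Pr(\check\beta_{\lambda\mathcal B}=0)\to1$. The coordinates in $\mathcal A$ have nonzero limits by Theorem 1, and Theorem 2 follows. ∎

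**Proof of Theorems 3 and 4.** Let $Z\sim N(0,\Sigma)$, $K=W^0_{\mathcal{AB}}(W^0_{\mathcal{BB}})^{-1}$ and $K_*=\Sigma_{\mathcal{AB}}\Sigma_{\mathcal{BB}}^{-1}$. We have shown that $v=z+o_p(1)$ and $u_{\mathcal B}\to_p0$. By (A.1) and Slutsky's theorem,
$$u_{\mathcal A}\to_d Z_{\mathcal A}-KZ_{\mathcal B}=R+(K_*-K)Z_{\mathcal B},\qquad\text{where } R=Z_{\mathcal A}-K_*Z_{\mathcal B}.$$
The definition of $K_*$ gives $\mathrm{cov}(R,Z_{\mathcal B})=0$, and hence $\mathrm{var}(R)=\mathrm{cov}(R,Z_{\mathcal A})=\Gamma$. The limit is therefore centered normal with covariance
$$\Lambda=\Gamma+(K_*-K)\Sigma_{\mathcal{BB}}(K_*-K)',$$
and the last term is non-negative definite. If $S_n=\Sigma_n^{-1}$, then $W^0=\Sigma$, so $K=K_*$ and $\Lambda=\Gamma$. This proves both theorems. ∎
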